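# The Price of Memory in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data an offline reinforcement learning algorithm needs if it reads the data once and retains only $M$ bits. Consider finite-horizon Markov decision processes with $S$ states, $A$ actions, horizon $H$ and single-policy concentrability coefficient $C^\star\ge2$. Up to logarithmic factors, the number of episodes necessary and sufficient for accuracy $\varepsilon$ is
$$\frac{H^3SC^\star}{\varepsilon^2}\Big(1+\frac{SH\min\{C^\star,A\}}{M}\Big),$$
provided that $\varepsilon$ is at most about $1/H$ and $M$ exceeds $SH$ by a polylogarithmic factor. With fewer than order $SH$ bits, learning is impossible. Hence the minimax rate requires memory the size of a Q-table when $C^\star\ge A$, but only memory the size of a policy when the data is near-expert. The algorithms rest on a property of pessimistic Q-learning: a running maximum of lower confidence bounds certifies a policy even after the statistics behind those bounds are erased.

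## 1 Introduction

Model-free reinforcement learning (RL) is usually defined by its use of space. An algorithm is model-free if it stores much less than the transition kernel (Strehl et al., 2006; Jin et al., 2018; Chen et al., 2026). Nearly all such algorithms keep a few numbers for every state-action pair, and a long line of work shows that this table suffices for optimal sample complexity. This paper asks whether the table is needed, and what is lost with less. We study offline RL, where the data comes from a behavior policy that the learner does not control.

### 1.1 Motivation

In a finite-horizon Markov decision process (MDP), variance-reduced pessimistic Q-learning finds an $\varepsilon$-optimal policy from
$$\widetilde O\Big(\frac{H^3SC^\star}{\varepsilon^2}+\frac{H^4SC^\star}{\varepsilon}\Big)\tag{1.1}$$
episodes in one pass (Shi et al., 2022). This is minimax optimal for $\varepsilon\le1/H$. The algorithm keeps a record for every visited triple $(h,s,a)$, up to $SAH$ records in all. To our knowledge no smaller memory is known to achieve (1.1), and no memory lower bound is known. Two questions remain.

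- *Does good coverage save memory?* The bound (1.1) has no polynomial dependence on $A$, yet the memory is linear in $A$. Keeping only the most frequent actions is not enough, because the optimal action can be rare at states that the optimal policy seldom visits.
- *What does a shortage of memory cost?* An offline learner cannot request the samples it has room for. If it watches only part of the table, it wastes most of the data. Dynamic programming also restricts the order in which the parts can be processed.

Our starting point is the analysis of Yan, Li, Chen and Fan (2022). They take the value estimate to be a running maximum of lower confidence bounds (LCBs), and pair it with a policy that changes only when this maximum increases. They prove that the policy always earns at least the estimate. Their algorithms keep a Q-table, but this guarantee does not rely on keeping it. An action can be examined briefly and then forgotten, and a poor choice of actions to examine never invalidates the estimate. Memory can therefore be scheduled freely.

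### 1.2 Main contributions

Here $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide logarithmic factors. The upper bounds below hold for $\varepsilon\le1/H$ and $M\ge SH\cdot\mathrm{polylog}$.

- *Round-robin pessimistic learning.* Examining the triples in a fixed order needs
$$\widetilde O\Big(\frac{H^3SC^\star}{\varepsilon^2}\Big(1+\frac{SAH}{M}\Big)\Big)\ \text{episodes.}$$
- *Variance-guided pessimistic learning.* Examining each triple for a time proportional to its share of the variance in the data needs
$$\widetilde O\Big(\frac{H^3SC^\star}{\varepsilon^2}\Big(1+\frac{SHC^\star}{M}\Big)\Big)\ \text{episodes.}$$
In particular, (1.1) is attained with $\widetilde O(SHC^\star)$ bits, however large $A$ is. This saves a factor of $A/C^\star$ over a Q-table.
- *A matching lower bound.* No $M$-bit learner improves on the better of these two bounds by more than logarithmic factors.

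Neither algorithm needs to know $C^\star$, $\varepsilon$ or the behavior policy.

## 2 Models and assumptions

**Finite-horizon MDPs.** The MDP has $S$ states, $A$ actions, horizon $H$, initial distribution $\rho$, kernels $P_h(\cdot\mid s,a)$ and deterministic rewards $r_h(s,a)\in[0,1]$. For a Markov policy $\pi$, let $V_h^\pi(s)$ be the expected reward from step $h$ onward. Set $V_{H+1}^\pi=0$ and $V^\pi(\rho)=\mathbb E_{s\sim\rho}V_1^\pi(s)$. Fix a deterministic optimal policy $\pi^\star$ with value $V^\star$. Let $d_h^\star(s,a)$ be the probability that $\pi^\star$ visits $(s,a)$ at step $h$.

**Sampling mechanism.** The data consists of $K\ge2$ independent episodes of an unknown Markov behavior policy $\pi_{\mathsf b}$, started from $\rho$. An episode visits $(s,a)$ at step $h$ with probability $\mu_h(s,a)$. Each reward is specified by $O(\log(SAHK))$ bits.

**Assumption 1** (Single-policy concentrability; Rashidinejad et al., 2021; Xie et al., 2021). For all $(h,s,a)$, we have $d_h^\star(s,a)\le C^\star\mu_h(s,a)$.

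**Memory-limited learners.** An *$M$-bit learner* reads the episodes once, in order, and carries at most $M$ bits from each episode to the next. It outputs a Markov policy $\widehat\pi$ computed from its final memory. It may use the episode index, random bits and unlimited computation.

For a failure probability $\delta\in(0,1)$ and a sufficiently large constant $c_0$, we write
$$\iota:=\lceil c_0\log(SAHK/\delta)\rceil,\qquad J:=\lceil\log_2K\rceil .$$

## 3 Round-robin pessimistic learning

### 3.1 Algorithm

**Monotone values.** The learner keeps a value $V_h(s)$, initially zero, and an action $\pi_h(s)$, initially arbitrary. These change only through *offers*. An offer for $(h,s,a)$ is a number $z$, which is capped at $H-h+1$ and rounded down to a multiple of $1/K$. If $z>V_h(s)$, the learner sets $V_h(s)\leftarrow z$ and $\pi_h(s)\leftarrow a$.

**Lower confidence bounds.** A *window* is a set of episodes, each assigned to it before being read. Let $x=(h,s,a)$, and let $f$ be a function of the step-$h$ transition $(s,a,s')$ with $|f|\le B$. We take $B=H$ unless stated otherwise. Suppose the window visits $x$ exactly $N$ times, and let $\overline f$ and $\overline{f^2}$ be the averages of $f$ and $f^2$ over these visits. Define
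$$\mathsf{LCB}_x(f):=\max\Big\{-B,\ \overline f-4\sqrt{\iota\,\overline{f^2}/N}-4B\iota/N\Big\},\tag{3.1}$$
with value $-B$ if $N=0$. Computing this takes $O(\iota)$ bits.

**Sweeps and probes.** The algorithm makes $J$ *sweeps*, each treating the steps in the order $h=H,\dots,1$. A sweep begins by saving a reference $R\leftarrow V$. Put
$$X_h:=r_h(s,a)+R_{h+1}(s')-R_h(s),\qquad Y_h:=V_{h+1}(s')-R_{h+1}(s').$$
A *probe* of $x$ computes $\mathsf{LCB}_x(X_h)$ on a reference window and then $\mathsf{LCB}_x(Y_h)$ on an advantage window. It offers
$$R_h(s)+\mathsf{LCB}_x(X_h)+\mathsf{LCB}_x(Y_h)\tag{3.2}$$
and is erased. Only the advantage window has to wait until the sweep has finished with $V_{h+1}$.

> **Algorithm 1** (input: an integer $m\ge SH$).
>
> Let $G=\lceil SA/m\rceil$, $\ell=\min\{H,\lceil m/(SA)\rceil\}$ and $\tau=\lfloor K/(2JHG)\rfloor$. Split the triples of each step into $G$ groups of size at most $m$. Number the groups $1,\dots,HG$ in decreasing order of $h$. Repeat $J$ times:
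>
> 1. Set $R\leftarrow V$. Divide the next $(HG+\ell)\tau$ episodes into slots of length $\tau$, numbered $1-\ell,\dots,HG$.
> 2. Probe every triple of group $i$, with slots $i-\ell,\dots,i-1$ as the reference window and slot $i$ as the advantage window.
>
> Output $\widehat\pi=\pi$.

### 3.2 Theoretical guarantees

**Theorem 1.** *Suppose Assumption 1 holds, and let $\Gamma=1+SAH/m$. Algorithm 1 uses $O(m\iota)$ bits. With probability at least $1-\delta$,*
$$V^\star(\rho)-V^{\widehat\pi}(\rho)\lesssim\sqrt{\frac{H^3SC^\star\Gamma\iota^2}{K}}+\frac{H^4SC^\star\Gamma\iota^2}{K}.$$

The proof is in Appendix B. Holding a fraction $1/\Gamma$ of the table thus multiplies (1.1) by $\Gamma$. Section 5 shows that this is optimal when $C^\star\ge A$.

## 4 Variance-guided pessimistic learning

### 4.1 Algorithm

**Allocating memory by variance.** The following calculation motivates the design. Let $q_x$ be the probability of $x$ times the conditional second moment of $X_h$ at $x$. Watching $x$ for $w$ episodes contributes about $C^\star\sqrt{q_x/w}$ to the suboptimality, and only the $SH$ triples used by $\pi^\star$ contribute.

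Choosing $w\approx\kappa^2q_x$ for all $x$ therefore gives total error $SHC^\star/\kappa$. The total watching time is $\kappa^2\sum_xq_x$, and $mK$ is available. If $\sum_xq_x\lesssim H^2$, we can afford $\kappa\approx\sqrt{mK}/H$, which gives the desired bound. The algorithm realizes these windows without knowing $q_x$, by starting probes with probability proportional to the observed $X_h^2$. Two further ingredients are needed.

**Deferring to the behavior policy.** A pessimistic value function can oscillate along the observed trajectories, making $\sum_xq_x$ as large as $H^3$. To prevent this we add a virtual action $\mathsf b$, which means "follow $\pi_{\mathsf b}$ for one step". Its bound $\mathsf{LCB}_{(h,s)}$ is (3.1) computed over all visits to state $s$ at step $h$. At the end, each $\mathsf b$ is replaced by an action sampled from the data.

**A sieve for rare losses.** In a short window, the term $H\iota/N$ in (3.1) is too large. It cannot be dropped, because an action may suffer a large loss with small probability. We instead rule out such losses for many actions at once. Pairs are hashed into nested cells. A cell that shows no large fluctuation for a long time is split, and its halves are examined with shorter windows and a smaller clipping level.

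The parameters are as follows, with $c_1$ a sufficiently large constant:

- $\tau=\lfloor K/(c_1H\iota^4)\rfloor$;
- $W$ is the smallest power of two that is at least $3H\tau$;
- $\kappa$ is the largest power of two that is at most $\min\{\sqrt{m\tau/H},\,\tau/H\}$.

A *pilot* for $f$ reads $\tau$ fresh episodes and returns $H$ plus twice the average of $f^2$ over all of them.

> **Algorithm 2** (input: an integer $m\ge SH$).
>
> Repeat $J$ times:
>
> 1. Set $R\leftarrow V$. Run pilots for $X_1,\dots,X_H$ on common episodes, obtaining $\widehat v_1,\dots,\widehat v_H$. Let $\tau_h$ be the smallest power of two that is at least $\tau\widehat v_h/H$. Set $t_h=2W+\sum_{h'\ge h}\tau_{h'}$.
> 2. Start a clock that reads one episode per tick. For each $h$ and each power of two $w\in[\tau_h,W]$, do the following. At each tick in $(t_h-2w,\,t_h-w]$, start a probe of the observed step-$h$ triple with probability $(\kappa X_h/w)^2$. Start at most $2\kappa^2\widehat v_h/w+\iota$ such probes. Their reference window is the ticks $(t_h-w,\,t_h]$.
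> 3. After tick $t_h$, pause the clock and finish step $h$ on fresh episodes.
>    - (a) Read $\tau$ episodes as the advantage window of all step-$h$ probes. From the same episodes, offer $\mathsf{LCB}_{(h,s)}\big(r_h+V_{h+1}(s')\big)$ for $(h,s,\mathsf b)$ at every state $s$.
>    - (b) Save $\overline V_h\leftarrow V_h$ and put $D_h:=r_h(s,a)+V_{h+1}(s')-\overline V_h(s)$. Run Algorithm 3.
>
> Finally, read $\tau$ fresh episodes for each $h$. Wherever $\pi_h(s)=\mathsf b$, substitute the first action seen at $(h,s)$ in these episodes, or any action if there is none. Output the resulting policy $\widehat\pi$.
>
> If $\tau<2SH^2\iota$ or the data runs out, output an arbitrary policy.

> **Algorithm 3** (the sieve at step $h$).
>
> Run a pilot for $D_h$, obtaining $\widehat v'_h$. Let $n$ be the smallest power of two that is at least $\max\{1,\,4\iota^2\kappa^2\widehat v'_h/\tau_h\}$. Repeat the following $\iota$ times.
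>
> Draw a fresh pairwise independent hash from state-action pairs to $\{0,\dots,n\tau_h-1\}$. A *cell of width $w$* is a dyadic interval of $w$ hash values. Visit the $n$ cells of width $\tau_h$, running $m\iota^2$ visits at a time on common episodes. A visit to a cell of width $w$ proceeds as follows.
>
> 1. Read $w\iota$ episodes. Each step-$h$ transition whose pair lies in the cell *rings* independently with probability $\min\{1,(\kappa D_h/w)^2\}$.
> 2. If nothing rings, the cell is *silent*. If moreover $w>1$, visit its two halves in turn.
> 3. Otherwise, let $x=(h,s,a)$ be the first triple to ring. Read a window of $w$ more episodes, and let $N$ be its number of visits to $x$.
>    - If $w=\tau_h$, offer $\overline V_h(s)+\mathsf{LCB}_x(D_h)$.
>    - If $w<\tau_h$ and $N\ge2\iota$, offer $\overline V_h(s)+\mathsf{LCB}_x([D_h]_B)-2\iota B/N$. Here $B=2w/\kappa$, and $[\cdot]_B$ denotes clipping to $[-B,B]$.

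### 4.2 Theoretical guarantees

**Theorem 2.** *Suppose Assumption 1 holds, and take $\delta=1/K$. Algorithm 2 uses $O(m\iota^3)$ bits, and*
$$\mathbb E\big[V^\star(\rho)-V^{\widehat\pi}(\rho)\big]\lesssim\sqrt{\frac{H^3SC^\star\iota^5}{K}}+\frac{H^2SC^\star\iota^3}{\sqrt{mK}}+\frac{H^4SC^\star\iota^5}{K}.$$

The proof is in Appendix D. For $m\ge SHC^\star$, the middle term is dominated by the first up to logarithms, and we recover both terms of (1.1). The number of actions enters only through $\iota$.

## 5 A matching lower bound

**Theorem 3.** *There is a universal constant $c>0$ with the following property. Let $S,H\ge4$, $A\ge2$, $C^\star\ge2$, $k=\min\{\lfloor C^\star\rfloor,A\}$ and $0<\varepsilon\le cH/\log(SHk)$. Suppose an $M$-bit learner has expected suboptimality at most $\varepsilon$ on every instance satisfying Assumption 1. Then $M\gtrsim SH$, and*
$$K\gtrsim\frac{H^3SC^\star}{\varepsilon^2}\Big(1+\frac{SHk}{M\log(SHk)}\Big).$$

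The proof is in Appendix F. To match it, take $\delta=1/K$ and $m\asymp M/\iota^3$. Use Algorithm 1 if $C^\star\ge A$ and Algorithm 2 otherwise. This gives the full trade-off.

**Corollary 1.** *In the setting of Theorem 3, let $\varepsilon\le1/H$ and $M\ge c'SH\log^3(SAHC^\star/\varepsilon)$ for a large constant $c'$. The minimax number of episodes that an $M$-bit learner needs for expected suboptimality $\varepsilon$ is*
$$\widetilde\Theta\Big(\frac{H^3SC^\star}{\varepsilon^2}\Big(1+\frac{SH\min\{C^\star,A\}}{M}\Big)\Big).$$

## 6 Related works

**Offline RL and pessimism.** Guarantees for pessimism under partial coverage were developed by Jin et al. (2021), Rashidinejad et al. (2021) and Xie et al. (2021). Li et al. (2024) obtained the optimal rate for model-based methods at all accuracies. The closest works are the model-free methods of Yan et al. (2022) and Shi et al. (2022). From Yan et al. we take the monotone pessimistic certificate, and also the recursion across epochs for an error weighted by the optimal policy's occupancy. Neither paper considers a memory budget below the Q-table.

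**Monotonicity and variance reduction.** Monotone underestimates and reference values go back to Sidford et al. (2018); see also Wainwright (2019) and Zhang et al. (2020). Zeng et al. (2020) used monotone updates to solve discounted MDPs in $O(S)$ memory. Their method needs a simulator and has suboptimal dependence on the horizon. Lemma 3 below is a variant of the total variance argument of Azar et al. (2013).

**Learning with limited memory.** Bandit algorithms that choose their own samples need very little memory (Liau et al., 2018; Assadi and Wang, 2020; Agarwal et al., 2022). For passive data, Shamir (2014) proved memory-sample trade-offs for finding one biased coordinate. Braverman et al. (2016) and Dagan and Shamir (2018) obtained sharp bounds for related problems. Our lower bound adapts their blocking and information arguments to many biased coordinates placed in an MDP. Starting probes at random resembles sample-and-hold (Estan and Varghese, 2002). The sieve borrows from tree splitting (Capetanakis, 1979) and hashed group testing (Cormode and Muthukrishnan, 2005).

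## 7 Discussion

The memory needed for sample-optimal offline RL is $\widetilde\Theta(SH\min\{C^\star,A\})$. Below this level, memory and data trade off in inverse proportion, until the policy itself no longer fits.

The characterization does not cover $\varepsilon>1/H$ or $C^\star<2$, and we have not optimized the logarithms. Theorem 2 holds in expectation because its last stage samples behavior actions. The schedules also use the ordering of the steps, so the exact horizon dependence for discounted MDPs remains open. So does the value of several passes over the data.

## A Notation

For $x=(h,s,a)$, write $\mu_x=\mu_h(s,a)$ and $d_x^\star=d_h^\star(s,a)$. State marginals are $\mu_h(s)$ and $d_h^\star(s)$. The expectation over $s'\sim P_h(\cdot\mid s,a)$ is $\mathbb E_x$; for $a=\mathsf b$ it also averages over $\pi_{\mathsf b}$. An offer $z$ for $x$ is *valid* if $z\le\mathbb E_x[r_h+V_{h+1}(s')]$ when it is made. Define
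$$e_x(V):=\big(\mathbb E_x[r_h+V_{h+1}(s')]-V_h(s)\big)_+,\qquad\mathcal E(V):=\sum_xd_x^\star e_x(V).$$
Within a sweep with reference $R$, define $\sigma_x^2:=\mathbb E_xX_h^2$, $q_x:=\mu_x\sigma_x^2$ and
$$u_x:=\mathbb E_x(V_{h+1}^\star-R_{h+1})^2(s')+(V_h^\star-R_h)^2(s).$$

Each probabilistic estimate in Appendices B–E fails with probability $O(e^{-\iota})$ given the past. At most $(SAHK)^{O(1)}$ of them are used. For large $c_0$ they hold together with probability at least $1-\delta$, and we work on this event. The symbol $\lesssim$ hides universal constants.

## B Analysis for round-robin learning (Theorem 1)

### B.1 Preliminary facts

We use the following Chernoff bound. Let $\Sigma$ be a sum of independent variables in $[0,b]$. With probability at least $1-2e^{-\iota}$,
$$\tfrac12\mathbb E\Sigma-b\iota\le\Sigma\le2\mathbb E\Sigma+b\iota.\tag{B.1}$$
The next four lemmas are proved in Appendix C.

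**Lemma 1.** *If all offers are valid, then $0\le V\le V^\pi\le V^\star$ at all times, and $\sum_sd_h^\star(s)(V_h^\star-V_h)(s)\le\mathcal E(V)$ for all $h$. In particular, $V^\star(\rho)-V^\pi(\rho)\le\mathcal E(V)$.*

**Lemma 2.** *Fix $x$ and $f$ before a window of $w$ episodes opens. With probability at least $1-6e^{-\iota}$:*

*(a) $N\ge w\mu_x/4$ if $w\mu_x\ge4\iota$, and $w\mu_x\ge N/4$ if $N\ge2\iota$;*

*(b) $\displaystyle0\le\mathbb E_xf-\mathsf{LCB}_x(f)\lesssim\sqrt{\frac{\iota\,\mathbb E_xf^2}{w\mu_x}}+\frac{B\iota}{w\mu_x}$.*

*The same holds for $\mathsf{LCB}_{(h,s)}$, with $x=(h,s,\mathsf b)$ and $\mu_x=\mu_h(s)$.*

**Lemma 3.** *Let $0\le U_h\le H$ and $U_{H+1}=0$. Along a trajectory of any Markov policy, put $Z_h=r_h+U_{h+1}(s_{h+1})-U_h(s_h)$. Then*
$$\sum_h\mathbb EZ_h^2\le6H^2+4H\sum_h\mathbb E\big(\mathbb E[Z_h\mid s_h]\big)_+.$$

**Lemma 4.** *Let $w\ge\tau$, $1\le\tau\le K$ and $\zeta\ge0$. Suppose all offers are valid, and every sweep ends with*
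$$e_x(V)\lesssim\sqrt{\frac{\sigma_x^2\iota}{\mu_xw}}+\sqrt{\frac{u_x\iota}{\mu_x\tau}}+\frac{H\iota}{\mu_x\tau}+\frac{\zeta}{\mu_x}\tag{B.2}$$
*for all $x$ with $\mu_x>0$. Then after $J$ sweeps,*
$$\mathcal E(V)\lesssim\sqrt{\frac{H^3SC^\star\iota}{w}}+\frac{H^3SC^\star\iota}{\tau}+SHC^\star\zeta.$$

### B.2 Step 1: the error of one probe

In both algorithms, $V_{h+1}$ stays fixed from the opening of a step-$h$ advantage window until the sweep ends. Moreover,
$$R_h(s)+\mathbb E_xX_h+\mathbb E_xY_h=\mathbb E_x[r_h+V_{h+1}(s')].$$
Lemma 2 therefore shows that the offer (3.2) is valid.

When all offers are valid, $R\le V\le V^\star$, so $\mathbb E_xY_h^2\le u_x$. Consider a probe of $x$ whose windows have lengths $w\ge\tau$ and $\tau$. Since $V_h(s)$ never decreases, Lemma 2 gives, at the end of the sweep,
$$e_x(V)\lesssim\sqrt{\frac{\sigma_x^2\iota}{\mu_xw}}+\sqrt{\frac{u_x\iota}{\mu_x\tau}}+\frac{H\iota}{\mu_x\tau}.\tag{B.3}$$
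The last term absorbs the rounding error $1/K$, here and below.

### B.3 Step 2: the schedule

Algorithm 1 reads $J(HG+\ell)\tau\le K$ episodes. At most $(\ell+1)\min\{m,SA\}\le3m$ probes exist at once. The arrays $V$, $R$ and $\pi$ take $O(SH\iota)$ bits. This proves the memory bound.

If $\tau=0$, the claimed error bound is at least of order $H$ and holds trivially. Otherwise, every triple satisfies (B.3) with $w=\ell\tau$. Treating the cases $m\le SA$ and $m>SA$ separately gives $HG/\ell\le2\Gamma$. Hence
$$1/w\lesssim\iota\Gamma/K,\qquad1/\tau\lesssim\iota H\Gamma/K.$$
Lemma 4 with $\zeta=0$ and Lemma 1 complete the proof. ∎

## C Auxiliary lemmas for Theorem 1

### C.1 Proof of Lemma 1

We claim that $V_h(s)\le\mathbb E_{(h,s,\pi_h(s))}[r_h+V_{h+1}(s')]$ holds at all times. It holds initially. An accepted valid offer preserves it at $(h,s)$ and can only increase the right-hand sides at step $h-1$. Backward induction now gives $V\le V^\pi\le V^\star$.

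For $x=(h,s,\pi_h^\star(s))$, the Bellman equation gives
$$(V_h^\star-V_h)(s)\le\mathbb E_x(V_{h+1}^\star-V_{h+1})(s')+e_x(V).$$
Average over $d_h^\star$ and iterate in $h$. ∎

### C.2 Proof of Lemma 2

Part (a) is (B.1) applied to $N$. Conditional on which episodes visit $x$, the observed values of $f$ are i.i.d. Bernstein's inequality and (B.1) applied to $f^2$ give
$$|\overline f-\mathbb E_xf|\le\sqrt{\frac{2\iota\,\mathbb E_xf^2}{N}}+\frac{4B\iota}{3N},\qquad\frac{\mathbb E_xf^2}{2}-\frac{B^2\iota}{N}\le\overline{f^2}\le2\mathbb E_xf^2+\frac{B^2\iota}{N}.$$
Thus the penalty in (3.1) is at least $|\overline f-\mathbb E_xf|$. It is also at most a constant times $\sqrt{\iota\,\mathbb E_xf^2/N}+B\iota/N$.

If $w\mu_x\ge4\iota$, part (b) follows from (a). Otherwise it follows from $\mathbb E_xf-\mathsf{LCB}_x(f)\le2B$. ∎

### C.3 Proof of Lemma 3

Abbreviate $U_h=U_h(s_h)$, and let $g_h=\mathbb E[U_h-U_{h+1}\mid s_h]$. We have
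$$(U_{h+1}-U_h)^2=U_{h+1}^2-U_h^2+2U_h(U_h-U_{h+1}),\qquad U_hg_h\le Hg_h+H(-g_h)_+.$$
Take expectations and sum, using $\sum_h\mathbb Eg_h=\mathbb EU_1\le H$. This gives
$$\sum_h\mathbb E(U_{h+1}-U_h)^2\le2H^2+2H\sum_h\mathbb E(-g_h)_+.$$
To conclude, use $-g_h\le\mathbb E[Z_h\mid s_h]$ and $Z_h^2\le2+2(U_{h+1}-U_h)^2$. ∎

### C.4 Proof of Lemma 4

Lemma 3 for $\pi^\star$ and Lemma 1 for $R$ give, respectively,
$$\sum_xd_x^\star\sigma_x^2\le6H^2+4H\mathcal E(R),\qquad\sum_xd_x^\star u_x\le2H^2\mathcal E(R).$$
At most $SH$ triples have $d_x^\star>0$. For any $y_x\ge0$, Assumption 1 and the Cauchy–Schwarz inequality give
$$\sum_x\frac{d_x^\star}{\mu_x}\le SHC^\star,\qquad\sum_xd_x^\star\sqrt{\frac{y_x}{\mu_x}}\le\sqrt{SHC^\star\sum_xd_x^\star y_x},$$
where the sums run over these triples. Substituting into (B.2) and using $w\ge\tau$,
$$\mathcal E(V)\lesssim\sqrt{\frac{H^3SC^\star\iota}{w}}+\sqrt{\frac{H^3SC^\star\iota}{\tau}\,\mathcal E(R)}+\frac{H^2SC^\star\iota}{\tau}+SHC^\star\zeta.$$
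Let $\beta$ be the bound claimed in the lemma. The AM–GM inequality gives $\mathcal E(V)\le\frac12\mathcal E(R)+O(\beta)$. Since $\mathcal E(0)\le H$, after $J$ sweeps we have $\mathcal E(V)\le H/K+O(\beta)\lesssim\beta$. ∎

## D Analysis for variance-guided learning (Theorem 2)

### D.1 Preliminary facts

If $\tau<2SH^2\iota$, the last term of the theorem is at least of order $H$ and there is nothing to prove. Assume otherwise. We analyze the algorithm on an infinite stream and show in Step 2 that it reads at most $K$ episodes.

Let $v_h=\mathbb EX_h^2$ and $v'_h=\mathbb ED_h^2$, with expectations over a fresh behavior episode. By (B.1) and $\tau\ge2H\iota$,
$$v_h\le\widehat v_h\le4v_h+2H,\qquad v'_h\le\widehat v'_h\le4v'_h+2H.\tag{D.1}$$
Since $H\le\widehat v_h\le3H^2$, we also have $\kappa H\le\tau\le\tau_h\le W$. In particular, the probabilities in line 2 of Algorithm 2 are at most one. The following lemma is proved in Appendix E.

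**Lemma 5.** *The sieve at step $h$ uses $O(m\iota^3)$ bits and $O\big(\iota^3(\tau_h+\tau\widehat v'_h/H)\big)$ episodes. Its offers are valid. When it ends, every step-$h$ triple with $\mu_x>0$ satisfies*
$$e_x(V)\lesssim\frac{\iota}{\kappa\mu_x}+\sqrt{\frac{\iota\,\mathbb E_xD_h^2}{\mu_x\tau_h}}+\frac{H\iota}{\mu_x\tau}.$$

Together with Lemma 2, this shows that all offers of Algorithm 2 are valid.

### D.2 Step 1: bounding the variance of the data

Let $V$ be the value function at the end of a sweep. Put
$$b_h(s)=\mathbb E_{(h,s,\mathsf b)}[r_h+V_{h+1}(s')],\qquad\eta_h(s)=\big(b_h(s)-\overline V_h(s)\big)_+.$$
Lemma 2, applied to the offers for $\mathsf b$, gives
$$\eta_h(s)\lesssim H\sqrt{\frac{\iota}{\tau\mu_h(s)}}+\frac{H\iota}{\tau\mu_h(s)}.$$
Therefore
$$\sum_{h,s}\mu_h(s)\eta_h(s)\lesssim H^2\sqrt{S\iota/\tau}+H^2S\iota/\tau\lesssim H.\tag{D.2}$$
Since $V_h\ge\overline V_h$, Lemma 3 for $\pi_{\mathsf b}$ yields
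$$\sum_h\mathbb E\big(r_h+V_{h+1}(s')-V_h(s)\big)^2\lesssim H^2.\tag{D.3}$$
The left-hand side is $\sum_hv_h$ for the next sweep. In the first sweep, $R=0$ and $\sum_hv_h\le H$.

To bound $v'_h$, write
$$\mathbb E[D_h^2\mid s]=\mathrm{Var}\big(r_h+V_{h+1}(s')\mid s\big)+(b_h-\overline V_h)^2(s).$$
If $\overline V_h(s)\ge b_h(s)$, the last term is at most $(b_h-V_h)^2(s)$. Otherwise it is at most $H\eta_h(s)$. So (D.2) and (D.3) give $\sum_hv'_h\lesssim H^2$. By (D.1), every sweep satisfies
$$\sum_h(\widehat v_h+\widehat v'_h)\lesssim H^2,\qquad\sum_h\tau_h\lesssim H\tau.\tag{D.4}$$

### D.3 Step 2: counting episodes and bits

By (D.4) and Lemma 5, a sweep reads $O(\iota^3H\tau)$ episodes. The whole run reads $O(\iota^4H\tau)$ episodes, which is at most $K$ when $c_1$ is large.

Fix a tick $t$ and a scale $w$. Step $h$ can have probes of this scale only if $\tau_h\le w$ and $t\le t_h<t+2w$. The intervals $(t_h-\tau_h,t_h]$ of such steps are disjoint and lie in $(t-w,t+2w)$. Their lengths thus sum to at most $3w$.

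Since $\kappa^2\widehat v_h\le m\tau_h$, at most $6m+H\iota$ probes of scale $w$ exist at tick $t$. There are at most $\iota$ scales, so the probes take $O(m\iota^3)$ bits. This count holds on every run. The sieve takes $O(m\iota^3)$ bits, and everything else takes $O(SH\iota)$.

### D.4 Step 3: bounding the residuals

For each $(h,w)$, the expected number of attempts to start a probe is $\kappa^2v_h/w$. By (B.1) and (D.1), none is refused. Fix a step-$h$ triple $x$ with $\mu_x>0$.

*Case 1: $\kappa^2q_x\ge\iota\tau_h$.* Let $w$ be the largest power of two in $[\tau_h,W]$ with $w\le\kappa^2q_x/\iota$. Each of the $w$ ticks for this scale starts a probe of $x$ with probability $\kappa^2q_x/w^2\ge\iota/w$. So $x$ is probed, except with probability $e^{-\iota}$, and (B.3) applies. Either $w=W$ or $2w>\kappa^2q_x/\iota$. Hence
$$\sqrt{\frac{\sigma_x^2\iota}{\mu_xw}}=\frac1{\mu_x}\sqrt{\frac{q_x\iota}{w}}\le\sqrt{\frac{\sigma_x^2\iota}{\mu_xW}}+\frac{\sqrt2\,\iota}{\kappa\mu_x}.$$

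*Case 2: $\kappa^2q_x<\iota\tau_h$.* We apply Lemma 5. Since $D_h=X_h+Y_h-(\overline V_h-R_h)(s)$, we have $\mathbb E_xD_h^2\le3\sigma_x^2+3u_x$. The case assumption gives $\sqrt{\sigma_x^2\iota/(\mu_x\tau_h)}\le\iota/(\kappa\mu_x)$.

In both cases, (B.2) holds with $w=W$ and $\zeta=\iota/\kappa$.

### D.5 Step 4: completing the proof

We have $W\ge H\tau$, $\tau\asymp K/(H\iota^4)$ and $1/\kappa\lesssim\sqrt{H/(m\tau)}+H/\tau$. Lemmas 1 and 4 now give the bound of the theorem for the policy $\pi$, which may still use $\mathsf b$.

It remains to analyze the substitution. If $\pi_h(s)=\mathsf b$, then some offer for $\mathsf b$ was positive. By (3.1), its window had $N>4\iota$, so $\tau\mu_h(s)>\iota$ by Lemma 2(a). Every such state therefore appears in the final episodes, except with probability at most $SHe^{-\iota}$.

Condition on the sweeps and, for each $h$, on the step-$h$ states of the final episodes assigned to $h$. The substituted actions come from distinct episodes. They are thus independent, with the laws prescribed by $\pi_{\mathsf b}$. A trajectory consults each $(h,s)$ at most once, so the conditional mean of $V^{\widehat\pi}(\rho)$ equals $V^\pi(\rho)$. The failure events add $O(H/K)$ to the expected suboptimality. ∎

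## E Auxiliary lemma for Theorem 2

We prove Lemma 5. Write $D=D_h$, and note that there are at most $\iota$ different widths.

**Cost.** A visit to a top cell is a depth-first search. Its next cell is determined by the current cell and whether that cell was silent, so it needs $O(\iota)$ bits. So does the hash. The search reads at most $\tau_h(\iota+1)$ episodes per width, hence at most $2\iota^2\tau_h$ in all. The sieve therefore reads at most
$$\tau+\iota\Big\lceil\frac{n}{m\iota^2}\Big\rceil2\iota^2\tau_h\lesssim\iota^3\Big(\tau_h+\frac{\kappa^2\widehat v'_h}{m}\Big)$$
episodes, and $\kappa^2/m\le\tau/H$.

**Consequences of silence.** If a cell of width $w'$ rings with probability above $1/w'$ per episode, it is silent with probability at most $e^{-\iota}$. So every $x$ in a silent cell of width $w'$ satisfies
$$\mu_x\,\mathbb E_x\min\{1,(\kappa D/w')^2\}\le1/w'.\tag{E.1}$$
Suppose the cells of widths $2w,4w,\dots,\tau_h$ containing $x$ are all silent, and let $B=2w/\kappa$. Since $|D|\le H\le\tau_h/\kappa$,
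$$(|D|-B)_+\le\sum_{w'\in\{2w,4w,\dots,\tau_h\}}\frac{w'}{\kappa}\,\mathbb 1\{|D|\ge w'/\kappa\}.$$
Apply (E.1) to each term, and once more with $w'=2w$. This gives
$$\mathbb E_x(|D|-B)_+\le\frac{\iota}{\kappa\mu_x},\qquad\mathbb E_x[D]_B^2\le\frac{2w}{\kappa^2\mu_x}.\tag{E.2}$$

**Validity.** Offers at width $\tau_h$ are valid by Lemma 2. An offer at a smaller width $w$ is made only if all larger cells containing $x$ were silent and $N\ge2\iota$. Lemma 2(a) then gives $w\mu_x\ge N/4$. By (E.2),
$$\mathbb E_x[D]_B-\mathbb E_xD\le\frac{\iota B}{2w\mu_x}\le\frac{2\iota B}{N}.$$
The offer is therefore at most $\overline V_h(s)+\mathbb E_xD$, as required.

**Isolation.** Fix $x$. Call a repetition *clean* if no other triple rings during a visit to a cell containing $x$. Another pair shares the width-$w$ cell of $x$ with probability $w/(n\tau_h)$. Take a union bound given the hash, and then average over the hash. A repetition fails to be clean with probability at most
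$$\sum_ww\iota\cdot\frac{\kappa^2v'_h}{w^2}\cdot\frac{w}{n\tau_h}\le\frac{\iota^2\kappa^2v'_h}{n\tau_h}\le\frac14.$$
Repetitions use fresh hashes and episodes, so one of them is clean except with probability $4^{-\iota}$.

**Accuracy.** In a clean repetition, follow the cells containing $x$ from the top. If one of them is not silent, then $x$ is the triple selected there. Note also that $e_x(V)\le(\mathbb E_xD)_+$, because $V_h\ge\overline V_h$. There are four cases.

- *The top cell rings.* Lemma 2 with window length $\tau_h$ gives the claim.
- *A cell of width $w<\tau_h$ rings, and $w\mu_x\ge8\iota$.* Then $N\ge w\mu_x/4\ge2\iota$, so an offer is made. By (E.2) and Lemma 2, the clipping bias, the LCB error and the penalty $2\iota B/N$ are each $O(\iota/(\kappa\mu_x))$.
- *A cell of width $w<\tau_h$ rings, and $w\mu_x<8\iota$.* By (E.2), $\mathbb E_xD\le B+\iota/(\kappa\mu_x)\le17\iota/(\kappa\mu_x)$.
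- *All the cells are silent.* Then (E.2) holds with $w=1/2$, and $\mathbb E_xD\le1/\kappa+\iota/(\kappa\mu_x)$.

The claimed bound holds in each case. ∎

## F Analysis for the lower bound (Theorem 3)

### F.1 Step 1: the hard instances

Let $H_0=\lfloor H/2\rfloor$ and $\Delta=64\varepsilon/H$. For small $c$ we have $\Delta\le1/4$. The states are *wait*, *win*, *lose* and $S-3$ test states. The states *win* and *lose* are absorbing. The reward is one at *win* and zero elsewhere.

Episodes start at *wait*. There, at a step $h\le H_0$, action 1 moves to a uniformly random test state with probability $1/(H_0-h+1)$ and otherwise stays. All other actions lead to *lose*.

A *context* is a test state together with a step in $\{2,\dots,H_0+1\}$. There are $N_0=H_0(S-3)\asymp SH$ contexts, and always playing action 1 reaches each with probability $1/N_0$. A *coin* is a context together with an action in $\{1,\dots,k\}$. There are $d=N_0k$ coins.

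An instance is indexed by $z\in\{0,1\}^d$, and coin $j$ is *marked* if $z_j=1$. Coin $j$ leads to *win* with probability $\frac12+\Delta z_j$ and to *lose* otherwise. All unspecified transitions lead to *lose*.

The behavior policy plays action 1 at the first step with probability $k/C^\star$, and action 2 otherwise. Afterwards it is uniform on $\{1,\dots,k\}$ at test states and plays action 1 elsewhere. Take $\pi^\star$ to play action 1 outside the test states. Then the ratio $d^\star/\mu$ is at most $C^\star/k$ at *wait*, at most $C^\star$ at coins, and at most $2C^\star/k$ at the absorbing states. So Assumption 1 holds.

An episode is determined by the coin it tosses, if any, and the outcome. Each coin is tossed with probability $p=1/(N_0C^\star)$, whatever $z$ is.

### F.2 Step 2: reduction to distinguishing neighboring instances

Let $\widehat\pi(j)$ be the probability that $\widehat\pi$ selects coin $j$ in its context. Define
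$$F=\frac1{N_0}\sum_j\mathbb 1\{j\text{ is the only marked coin of its context}\}\,\big(1-\widehat\pi(j)\big).$$
Playing action 1 at *wait* never lowers the value, and a win is worth at least $H-H_0-1\ge H/4$. So the suboptimality is at least $H\Delta F/4=16\varepsilon F$.

Draw the $z_j$ independently from $\mathrm{Bernoulli}(1/k)$. Then $\mathbb EF\le1/16$. Fix the learner's random bits so that this still holds. From now on the learner is deterministic.

For a fixed policy, $F$ is an average of $N_0$ independent $[0,1]$ variables, each with mean at least $(1-1/k)^k\ge1/4$. The learner has at most $2^M$ outputs. Hoeffding's maximal inequality gives $\mathbb EF\ge\frac14-\sqrt{M/(2N_0)}$, so $M\gtrsim SH$.

Let $\mathbb P_z$ be the law of the output, and let $z+j$ denote $z$ with coin $j$ marked. Put
$$\theta=\max_z\frac1d\sum_{j:z_j=0}\mathsf{TV}(\mathbb P_z,\mathbb P_{z+j}).$$
Call a context *empty* if it has no marked coin. For $z_j=0$, the prior weight of $z+j$ is $1/(k-1)$ times that of $z$. Hence
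$$N_0\,\mathbb EF\ge\frac1{k-1}\,\mathbb E_z\sum_{j\text{ in empty contexts}}\Big(1-\mathbb E_{\mathbb P_z}\widehat\pi(j)-\mathsf{TV}(\mathbb P_z,\mathbb P_{z+j})\Big)\ge\frac{N_0}4-2N_0\theta.$$
The last step uses three facts: $\widehat\pi(j)$ sums to at most one in each context, a context is empty with probability at least $1/4$, and $k/(k-1)\le2$. It follows that $\theta\ge1/16$.

### F.3 Step 3: completing the proof

Pinsker's inequality for the whole data set gives $\theta\le\sqrt{2Kp\Delta^2}$. Thus
$$K\gtrsim\frac1{p\Delta^2}\asymp\frac{H^3SC^\star}{\varepsilon^2}.$$
This proves the theorem when $M>d/128$. For smaller $M$ we use the following lemma, proved in Appendix G.

**Lemma 6.** *Let $L=\lfloor c_2/(p\Delta^2\log d)\rfloor$ for a small constant $c_2$, and let $T=\lceil K/L\rceil$. If $c$ is small enough, then $L\ge1$ and*
$$\theta\le\sqrt{\frac{TM}{16d}}+\frac{2T}{d^5}.$$

Since $\theta\ge1/16$ and $M\ge1$, the lemma forces $TM>d/64$. If $M\le d/128$, then $T>2$, and
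$$K\ge\frac{TL}2\gtrsim\frac{dL}M\asymp\frac{H^3SC^\star}{\varepsilon^2}\cdot\frac{SHk}{M\log(SHk)}.\qquad∎$$

## G Auxiliary lemma for Theorem 3

We prove Lemma 6. Since $\Delta\le64c/\log d$, we have $L\ge1$ for small $c$. Split the stream into $T$ blocks of $L$ episodes, padding the last block with episodes that the learner ignores.

Fix $z$. Within a block, let $I$ record which coin each episode tosses, and let $\xi_j$ list the outcomes of coin $j$. Given $I$, the vectors $\xi_j$ are independent. Expectations and mutual informations below are taken under $z$.

**Truncating the likelihood ratio.** For $z_j=0$, let $\lambda_j$ be the likelihood ratio of a block under $z+j$ relative to $z$. It is a function of $(I,\xi_j)$, and $\mathbb E[\lambda_j\mid I]=1$.

Under either instance, $\log\lambda_j$ is a sum of $L$ i.i.d. terms. Each term has absolute value at most $4\Delta$, second moment at most $16p\Delta^2$, and mean at most $4p\Delta^2$ in absolute value. For small $c_2$ and $c$, Bernstein's inequality shows that the event $|\lambda_j-1|>1/4$ has probability at most $d^{-5}$ under either instance.

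Put
$$\psi_j=[\lambda_j-1]_{1/4},\qquad\widetilde\lambda_j=1+\psi_j-\mathbb E[\psi_j\mid I]\in[\tfrac12,\tfrac32].$$
Let $\mathbb Q_j$ be the law under which the blocks are independent, each with density $\widetilde\lambda_j$ relative to its law under $z$. This leaves the law of $I$ unchanged. Per block, the total variation distance between $\mathbb Q_j$ and the instance $z+j$ is at most
$$\mathbb E|\lambda_j-1-\psi_j|\le\mathbb E\big[(\lambda_j+1)\mathbb 1\{|\lambda_j-1|>1/4\}\big]\le2d^{-5}.$$
Replacing $z+j$ by $\mathbb Q_j$ thus costs at most $2Td^{-5}$.

**One block.** Condition on $I$ and on the memory before the block. Let $\mathcal W$ be the memory after the block. Its likelihood ratio under $\mathbb Q_j$ relative to $z$ is
$$g_j=1+\mathbb E[\psi_j\mid\mathcal W]-\mathbb E\psi_j\ge\tfrac12.$$
For $g\ge1/2$ we have $-\log g\le-(g-1)+(g-1)^2$. Also, $\psi_j$ takes values in an interval of length $1/2$. Pinsker's inequality therefore gives
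$$\mathsf{KL}\big(\mathrm{law}_z(\mathcal W)\,\|\,\mathrm{law}_{\mathbb Q_j}(\mathcal W)\big)=\mathbb E[-\log g_j]\le\mathbb E(g_j-1)^2\le\tfrac18\,\mathsf I(\xi_j;\mathcal W).$$
Independence of the $\xi_j$ implies $\sum_j\mathsf I(\xi_j;\mathcal W)\le M\log2$.

**All blocks.** Removing the conditioning on $I$ can only decrease the divergences, by convexity. Apply the chain rule to the sequence of memory states. It averages over the previous memory under $z$, which is the same law for every $j$. The divergences between the output laws under $z$ and under $\mathbb Q_j$ therefore sum over $j$ to at most $TM/8$.

By Pinsker's inequality and Cauchy–Schwarz, the corresponding total variation distances sum to at most $\sqrt{dTM/16}$. Dividing by $d$ and adding the truncation cost proves the lemma. ∎
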